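# The exact degree of the moment approach to Multiobjective Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pareto-optimal set of a MultiObjective Linear Program (MOLP) can be studied through moment relaxations of its complementary slackness conditions. We ask whether a small Pareto-optimal set makes a relaxation of low degree sufficient, and we determine the worst case exactly. With $k\ge2$ objectives and an upper image with $F$ facets, the degree needed is $F-k+2$. For two objectives and $V$ extreme nondominated points this is $V+1$. The bound is attained by programs with data in $\{0,\pm1\}$ and size polynomial in $V$. On them, the relaxation of degree $V$ can give the value one to a variable that vanishes on the whole Pareto-optimal set. Thus the hierarchy needs superpolynomial size in the input and output together, even with two objectives and unary data.

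## 1. Introduction

A linear program with several objectives may have exponentially many Pareto-optimal extreme points, so its solution methods are judged against the size of the input and the output together. By this standard the classical methods do well. With two objectives, the scheme of Aneja and Nair [1] finds the $V$ extreme nondominated points by solving $O(V)$ linear programs. For any fixed number of objectives, Bökler and Mutzel [3] obtained output-polynomial bounds from the dual Benson algorithm of Ehrgott, Löhne and Shao [4].

Blanco, Puerto and Ben-Ali [2] opened a different route. They write down the complementary slackness conditions of all the weighted problems at once, restrict the variables to a grid, and recover the solutions from Lasserre's moment relaxations [9]. They note that the order required may be exponential. Their grid alone can force this, since it is defined by polynomials whose degrees depend on least common multiples of subdeterminants. The cost of the complementarity system itself remains to be understood. *If the Pareto-optimal set is small, does a relaxation of low degree already identify it?*

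We show that it does not. With two objectives, degree $V+1$ always suffices, and degree $V$ can fail to detect even the affine hull of the Pareto-optimal set. Theorem 3 gives the corresponding exact value for any number of objectives. The lower bound is the main contribution, and it has two consequences.

1. Removing the grid does not make the hierarchy pseudo-polynomial, even when the output is counted as part of the instance.
2. Sum-of-squares proofs, with all products of constraints allowed, can need degree $V+1$ for a statement that $V+1$ linear programming certificates establish.

Several earlier results are close to ours. Magron, Henrion and Lasserre [10] approximate Pareto curves by moment relaxations. Kellner and Theobald [8] prove finite convergence for a related bilinear program when it has finitely many optima. Tawarmalani [14] builds finite hierarchies for bilinear programs from rational barycentric coordinates, and our upper bound likewise rests on the coordinates of Wachspress and Warren [15].

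On the negative side, Grigoriev [5] proved linear degree bounds for knapsack, where integrality is imposed directly. Matsui [11], and Sugishita and Carvalho [13], prove hardness results by encoding bits in the digits of one parameter. Such encodings use exponentially many breakpoints, which is what we must avoid. We know of no earlier degree lower bound for a fixed number of objectives and a Pareto-optimal set of polynomial size.

Section 2 defines the relaxations and states the main theorem. Section 3 proves the upper bound. Section 4 constructs a finite set whose parts cannot be well separated by polynomials of low degree, and Section 5 turns this set into the hard instances. Section 6 contains the conclusions.

## 2. Multiobjective linear programming and its moment relaxations

We consider the problem
$$
v\text{-}\min\; Cx\quad\text{s.t.}\quad x\in X:=\{x\in\mathbb R^n: Ax\ge b,\ x\ge0\},\tag{MOLP}
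$$
where $C\in\mathbb R^{k\times n}$, $A\in\mathbb R^{m\times n}$, and $X$ is a nonempty polytope. Its *upper image* is $\mathcal P=CX+\mathbb R^k_+$. The vertices of $\mathcal P$ are the extreme nondominated points. We write $V$ and $F$ for the numbers of vertices and facets of $\mathcal P$. If $k=2$, then $F=V+1$.

Let $X_w$ be the set of points that minimize $\lambda^\top Cx$ over $X$ for some nonzero $\lambda\ge0$. This is the weakly Pareto-optimal set. The Pareto-optimal points are those obtained with $\lambda>0$.

Collect the primal slacks in $s(x)=(Ax-b,\,x)$ and the dual slacks in $w(u,\lambda)=(u,\,C^\top\lambda-A^\top u)$. Then
$$
\lambda^\top Cx-b^\top u=w(u,\lambda)^\top s(x).\tag{1}
$$
By linear programming duality, $X_w$ is the projection onto $x$ of the solutions of
$$
s\ge0,\quad w\ge0,\quad \lambda\ge0,\quad \sum_l\lambda_l=1,\quad s_iw_i=0\ \text{ for all } i.\tag{Sys}
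$$
This is System (Sys1) of [2], with complementarity written term by term. We also allow the inequalities of a polyhedron $K\subseteq\mathbb R^n$ as side constraints on $x$.

**Definition 1.** The *relaxation of degree $d$*, denoted $R_d(K)$, is the set of linear functionals $L$ on the polynomials of degree at most $d$ in $(x,u,\lambda)$ that satisfy $L(1)=1$ and the following conditions.

- $L(qh)=0$ whenever $h=0$ is an equation of (Sys) and $\deg q+\deg h\le d$.
- $L(q^2g_1\cdots g_\rho)\ge0$ whenever $\rho\ge0$, each $g_i\ge0$ is an inequality of (Sys) or of $K$, and $2\deg q+\rho\le d$.

We write $R_d=R_d(\mathbb R^n)$. The relaxation of *order* $N$ is the one of degree $2N$.

These are semidefinite conditions on moment and localizing matrices. The usual relaxation imposes them only for $\rho\le1$, so our lower bound applies to it as well.

**Definition 2.** Degree $d$ is *exact* if the following holds for every polyhedron $K$. Whenever an affine function $f(x)$ is nonnegative on $X\cap K$ and zero on $X_w\cap K$, we have $L(f)=0$ for all $L\in R_d(K)$. The least exact degree is denoted $d^*$.

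Taking $f=1$ shows that, at an exact degree, $R_d(K)$ is nonempty if and only if $K$ meets $X_w$. One can then test which faces of $X$ meet $X_w$, or optimize a linear function over $X_w$ by bisection. Taking $K=\mathbb R^n$ identifies the constraints that are active on all of $X_w$.

**Theorem 3.**

(a) *Every (MOLP) satisfies $d^*\le F-k+2$.*

(b) *For all $k\ge2$ and $V\ge2$ there is an instance with $k$ objectives, data in $\{0,\pm1\}$ and $m,n\le V^{O(1)}$ that has the following properties. Its Pareto-optimal set is a path with $V$ vertices, and $F=V+k-1$. One of its variables, $y_0$, vanishes on $X_w$, and yet $L(y_0)=1$ for some $L\in R_V$. In particular, $d^*=V+1=F-k+2$.*

## 3. A polynomial identity bounding the degree

Let $\beta_1,\dots,\beta_F$ be affine functions on $\mathbb R^k$ such that $\beta_i\ge0$ are the facet inequalities of $\mathcal P$, and put $\beta_0=1$. For $J\subseteq\{0,\dots,F\}$ let
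$$
\Pi_J(x)=\prod_{i\notin J}\beta_i(Cx).
$$
The next lemma is a form of the linear precision of Warren's coordinates [15]. We include its short proof.

**Lemma 4.** *There are a polynomial $Q(x)$ of degree at most $F-k$ and a family $\mathcal J$ of $k$-element sets such that*
$$
Q(x)\,(\lambda^\top Cx-b^\top u)=\sum_{J\in\mathcal J}a_J(u,\lambda)\,\Pi_J(x).\tag{2}
$$
*Each $a_J$ is a positive multiple either of some $\lambda_l$, or of $\lambda^\top v-b^\top u$ for a vertex $v$ of $\mathcal P$. Every $\lambda_l$ occurs.*

*Proof.* The affine functions that are nonnegative on $\mathcal P$ form a pointed cone of dimension $k+1$, generated by $\beta_0,\dots,\beta_F$. Its facets correspond to the vertices and extreme directions of $\mathcal P$. They are defined by evaluation at a vertex and by the $k$ partial derivatives. Triangulate this cone using rays from among the $\beta_i$.

Put $\phi(y)=\lambda^\top y-b^\top u$. For a maximal simplicial cone with index set $S$, Cramer's rule gives
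$$
|\det\beta_S|\,\phi=\sum_{i\in S}c_{S,i}(\phi)\,\beta_i .
$$
Here $c_{S,i}(\phi)=\pm\det(\beta_{S\setminus i},\phi)$, with the sign that makes $c_{S,i}(\beta_i)$ positive. Evaluate at $Cx$, multiply by $\Pi_S$, and sum over $S$. The left side becomes that of (2), with $Q=\sum_S|\det\beta_S|\,\Pi_S$.

On the right, an interior wall $J=S\setminus i$ occurs twice with opposite signs and cancels. For a boundary wall, $c_{S,i}$ is a positive multiple of the functional defining the facet that contains the wall. Every facet contains a wall. ∎

*Proof of Theorem 3(a).* Put $p=F-k+1$. Let $L\in R_{p+1}(K)$, and let $f$ be as in Definition 2. By Farkas' lemma $X\cap K$ is nonempty, and any affine function that is nonnegative on it is a nonnegative combination of $1$ and its defining inequalities.

Every vertex of $\mathcal P$ has the form $C\bar x$ with $\bar x\in X$. Hence, by (1), each $a_J$ is a nonnegative combination of the entries of $w$ and $\lambda$. So $L$ is nonnegative on every term on the right of (2), while it vanishes on the left. Thus for each $l$ there is a $J$ with $L(\lambda_l\Pi_J)=0$.

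A point of $X$ with $\beta_i(Cx)=0$ belongs to $X_w$. Checking at the vertices of $X\cap K$, we find $\kappa>0$ such that $\kappa\beta_i(Cx)-f\ge0$ on $X\cap K$ for all $i$. Expanding
$$
\kappa^p\,\Pi_J=\prod_{i\notin J}\bigl(f+(\kappa\beta_i(Cx)-f)\bigr)
$$
gives $0\le L(\lambda_lf^p)\le\kappa^pL(\lambda_l\Pi_J)=0$. Summing over $l$ yields $L(f^p)=0$.

The Cauchy–Schwarz inequality for the forms $L(q^2)$ and $L(fq^2)$ gives $L(f^i)^2\le L(f^{i-1})L(f^{i+1})$ for $1\le i<p$. By downward induction, $L(f)=0$. ∎

**Example 5.** In the example used in [2, 4], $C$ is the identity, and the vertices $v^1,\dots,v^4$ are $(0,4),(1,2),(2,1),(4,0)$. The functions $\beta_1,\dots,\beta_5$ are
$$
x_1,\quad 2x_1+x_2-4,\quad x_1+x_2-3,\quad x_1+2x_2-4,\quad x_2 .
$$
After division by their product, (2) reads
$$
(\lambda^\top x-b^\top u)\sum_{i=1}^4\frac1{\beta_i\beta_{i+1}}=\frac{\lambda_2}{\beta_1}+\sum_{i=1}^4\frac{\lambda^\top v^i-b^\top u}{\beta_i\beta_{i+1}}+\frac{\lambda_1}{\beta_5}.
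$$
So degree $5$ is exact for every program with this upper image, however many variables it has.

## 4. A finite set whose levels are hard to separate

The functional in Theorem 3(b) will be an average over points that satisfy all the equations of (Sys) but violate some inequalities. The points are arranged in levels, and different levels violate different inequalities. No polynomial of low degree may isolate a level, since its square would expose the violation. Yet the levels must have different complementarity patterns. This section reconciles the two requirements.

Fix $V\ge2$ and put
$$
e=2V,\qquad D=128V^3,\qquad B=2DV+2e,\qquad \varepsilon=T^{-2B-1},
$$
where $T$ is a large power of two. We write $f\lesssim g$ if $f\le 2^{V^{O(1)}}g$, with a factor that depends only on $V$ and *not on $T$*. We write $f\asymp g$ if $f\lesssim g\lesssim f$. The proof requires $T$ to exceed finitely many such factors, so we can take $\log T\le V^{O(1)}$.

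Given a finite set $\Omega$, we call a polynomial *tame* if it has degree at most two and its values on $\Omega$ lie in $\{0\}\cup[\varepsilon/2,3]$. For functions of a pair $(\xi,\xi')\in\Omega^2$ we abbreviate $g=g(\xi)$, $g'=g(\xi')$ and $\delta g=g-g'$. The superscript $\top$ exchanges $\xi$ and $\xi'$.

**Theorem 6.** *There are a finite set $\Omega=\Omega_0\cup\dots\cup\Omega_B$ in dimension $V^{O(1)}$, with $|\Omega|\lesssim1$, and an affine function $r$, with $T^j\le r\le T^j+\frac12$ on $\Omega_j$, such that the following hold.*

1. *On $\Omega^2$, the function $(r-r')^2$ is a positive combination of $V^{O(1)}$ products $gh'$ with $g$ and $h$ tame. All coefficients involved, and all points of $\Omega$, are rational of bit size $V^{O(1)}$.*
2. *Let $q=\sum_{i=0}^E r^iq_i$, where $E\le DV$ and $\deg q_i\le e$, and let $\xi^0\in\Omega_j$. Then there is a univariate polynomial $P$ of degree at most $E+e$ with*
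$$
P(T^j)=q(\xi^0),\qquad |P(T^l)|\lesssim\varepsilon^{-e}\max_{\Omega_l}|q|\quad(0\le l\le B).
$$

We first construct $\Omega$. Coordinates $\psi_1,\dots,\psi_B$ record the level in unary. They cannot be exact bits, because $\psi_j(1-\psi_{j+1})$ would then isolate level $j$. We therefore perturb them, and let auxiliary matrices carry the complementarity.

**Gates.** For each ordered pair $(i,l)\in\{1,\dots,B\}^2$ introduce a *gate*. It consists of two square matrices $S,U$ of new coordinates, of order $2e+1$, together with the functions
$$
I=\psi_{\max(i,l)},\qquad O=1-\psi_{\min(i,l)}.
$$
Let $\zeta$ be the vector of all the $\psi_i$ and all matrix entries.

For $0\le j\le B$ and $1\le c\le 2e+1$, define a *base point* $\zeta^{j,c}$ as follows. Set $\psi_i=1$ for $i\le j$ and $\psi_i=0$ otherwise. In each gate, fill column $c$ of $S$ with the value $I$, fill row $c$ of $U$ with the value $O$, and set the other entries to zero. Note that $IO=0$ at every base point.

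Let $Z_j$ consist of the points $\zeta^{j,c}+\varepsilon\nu$, where $c$ is arbitrary and $\nu$ is a nonnegative integer vector with $\|\nu\|_1\le e$, that satisfy
$$
S_{\alpha\beta}U_{\alpha\beta}=0\quad\text{for all entries of all gates.}\tag{3}
$$

**Defects.** The *defects* of a gate are the affine functions
$$
f_0=\sum_\alpha U_{\alpha1}-O,\qquad f_\alpha=\sum_\beta S_{\alpha\beta}-I,\qquad f_{\alpha\beta}=U_{\alpha\beta}-U_{\alpha1}.
$$
They vanish at the base points and have coefficients in $\{0,\pm1\}$. So on $Z_j$, each quotient $f/\varepsilon$ is an integer in $[-e,e]$.

**Bits.** A point of $\Omega_j$ consists of a point $\zeta\in Z_j$ and bits $\omega_1,\omega_2,\dots$. The first $B$ bits are unrestricted. The others form one block of $12e$ bits for each defect $f$, and this block must contain exactly $6e+f(\zeta)/\varepsilon$ ones. Finally, put
$$
\gamma_\iota=64^{-\iota},\quad z=\sum_\iota\gamma_\iota\omega_\iota,\quad \kappa_i=T^i-T^{i-1},\quad r=1+\sum_i\kappa_i\psi_i+z .
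$$
All coordinates lie in $[0,2]$, and $|\Omega|\lesssim1$. On $\Omega_j$ we have $0\le r-T^j\le e\varepsilon T^B+\frac1{63}\le\frac12$.

The proof of the first property expands a squared difference digit by digit, in the spirit of Hrubeš's factorization of distance matrices [6]. The bits absorb the errors caused by the defects.

*Proof of Theorem 6(1).* Say that a function $G$ on $\Omega^2$ has *size* at most $\sum c_\mu$ if $G=\sum c_\mu\phi_\mu\chi_\mu'$, with $V^{O(1)}$ terms, $c_\mu\ge0$, and $\phi_\mu,\chi_\mu$ affine and bounded by $1$ in absolute value on $\Omega$. If the size is at most $\frac14$, then
$$
1+G=\Bigl(1-4\sum c_\mu\Bigr)+\sum 2c_\mu\Bigl[\bigl(1+\tfrac{\phi_\mu}2\bigr)\bigl(1+\tfrac{\chi'_\mu}2\bigr)+\bigl(1-\tfrac{\phi_\mu}2\bigr)\bigl(1-\tfrac{\chi'_\mu}2\bigr)\Bigr]\tag{4}
$$
is a nonnegative combination of products of affine functions with values in $[\frac12,\frac32]$.

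For the gate $(i,l)$ put $\Delta_{il}=\sum_{\alpha,\beta}S_{\alpha\beta}U'_{\alpha\beta}$. The definition of the defects gives
$$
\Delta_{il}=IO'+H_{il},\qquad H_{il}=If_0'+\sum_\alpha f_\alpha U'_{\alpha1}+\sum_{\alpha,\beta}S_{\alpha\beta}f'_{\alpha\beta}.
$$
Let $f^*$ denote the coordinate that multiplies the defect $f$ in $H_{il}$. The operation $G\mapsto G+G^\top-G(\xi,\xi)-G(\xi',\xi')$ sends $\phi\chi'$ to $-\delta\phi\,\delta\chi$. Moreover, $\Delta_{il}$ vanishes on the diagonal by (3). Hence
$$
\delta\psi_i\,\delta\psi_l=\Delta_{il}+\Delta_{il}^\top+\sum_f\delta f\,\delta f^*,\tag{5}
$$
where $f$ runs over the defects of the gate. For $i=l$ we also have $IO'-I'O=\delta\psi_i$, so
$$
\delta\psi_i=\Delta_{ii}-\Delta_{ii}^\top-(H_{ii}-H_{ii}^\top).\tag{6}
$$

Substitute (5) and (6) into the first and second sums of
$$
(\delta r)^2=\sum_{i,l}\kappa_i\kappa_l\,\delta\psi_i\,\delta\psi_l+2\,\delta z\sum_i\kappa_i\,\delta\psi_i+(\delta z)^2 .
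$$
We have $\delta f=\varepsilon\sum\delta\omega_\iota$, summed over the block of $f$. The terms containing defects therefore add up to $\sum_\iota\delta\omega_\iota\,Y_\iota$, where
$$
Y_\iota=\varepsilon\kappa_i\kappa_l\,\delta f^*-2\gamma_\iota\sum_{h}\kappa_h(H_{hh}-H_{hh}^\top).
$$
The first term is present when bit $\iota$ belongs to the defect $f$ of the gate $(i,l)$, and is absent for the unrestricted bits. Since $|f|\le e\varepsilon$, the size of $Y_\iota$ is $\lesssim\varepsilon T^{2B}=1/T$. For large $T$ it is at most $\gamma_\iota^2/8$.

Put $z_\iota=\sum_{h>\iota}\gamma_h\omega_h\in[0,\gamma_\iota/63]$, so that
$$
(\delta z)^2=\sum_\iota\bigl[\gamma_\iota^2(\delta\omega_\iota)^2+2\gamma_\iota\,\delta\omega_\iota\,\delta z_\iota\bigr].
$$
For a bit $\omega$, the sum of $\omega(1-\omega')$ and $(1-\omega)\omega'$ is $(\delta\omega)^2$, and their difference is $\delta\omega$. With $G_\iota=2\delta z_\iota/\gamma_\iota+Y_\iota/\gamma_\iota^2$ we obtain
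$$
\begin{aligned}
(\delta r)^2={}&\sum_{i\ne l}\kappa_i\kappa_l(\Delta_{il}+\Delta_{il}^\top)
+\sum_i\kappa_i^2\Bigl[\Delta_{ii}\bigl(1+\tfrac{2\delta z}{\kappa_i}\bigr)+\Delta_{ii}^\top\bigl(1-\tfrac{2\delta z}{\kappa_i}\bigr)\Bigr]\\
&+\sum_\iota\gamma_\iota^2\bigl[\omega_\iota(1-\omega_\iota')(1+G_\iota)+(1-\omega_\iota)\omega_\iota'(1-G_\iota)\bigr].
\end{aligned}
$$
The functions $2\delta z/\kappa_i$ and $G_\iota$ have size at most $\frac4{63}+\frac18<\frac14$, so (4) applies to them and to their negatives. Matrix entries take values in $\{0\}\cup[\varepsilon,2]$, so all the resulting factors are tame. The bit sizes are polynomial because $\log T$ is. ∎

The second property needs a way to shift a linear function of bits by a real amount. Part 1 of the next lemma is a quantitative form of the subset-sum argument of Impagliazzo, Pudlák and Sgall [7]. Part 2 is a variant of the knapsack functional of [5].

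A *shift at* a point $\eta^0$ of a Boolean cube is a family of linear functionals $\mathcal F_v$, $v\in\mathbb R$, with two properties: $\mathcal F_0(g)=g(\eta^0)$, and $\mathcal F_v(g)$ is a polynomial in $v$ of degree at most $\deg g$.

**Lemma 7.**

1. *Let $\eta^0\in\{0,1\}^B$ and $\bar z=\sum_{\iota\le B}\gamma_\iota(\eta_\iota-\eta_\iota^0)$. There is a shift at $\eta^0$, defined on functions of degree at most $B/2$, such that $\mathcal F_v(\bar zg)=v\mathcal F_v(g)$ when $\deg g<B/2$, and $|\mathcal F_v(g)|\lesssim\max|g|$ when $|v|\le\frac12$.*
2. *Let $\eta^0\in\{0,1\}^{12e}$ have $p$ ones, where $5e\le p\le7e$. There is a shift at $\eta^0$, defined on functions of degree at most $e$, with the following property. For each integer $|v|\le2e$, it is given by a signed measure of total variation $\lesssim1$ on the points with $p+v$ ones.*

*Proof.* (1) Complementing bits, we may assume $\eta^0=0$, at the cost of changing the signs of some $\gamma_\iota$. We define the numbers $m_S=\mathcal F_v(\prod_{\iota\in S}\gamma_\iota\eta_\iota)$, starting from $m_\emptyset=1$. The required relation is
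$$
\sum_{\iota\notin S}m_{S\cup\iota}=\Bigl(v-\sum_{\iota\in S}\gamma_\iota\Bigr)m_S\qquad(|S|<B/2).
$$
Let $M_h$ be the inclusion matrix with rows indexed by $h$-sets and columns by $(h+1)$-sets, and put $M_{-1}=0$. Counting gives
$$
M_hM_h^\top=M_{h-1}^\top M_{h-1}+(B-2h)\,\mathrm{Id}.
$$
So for $h<B/2$, the matrix $M_h$ has a right inverse of Euclidean operator norm at most one. Use these inverses to solve the relations layer by layer.

Then $m_S$ is a polynomial in $v$ of degree at most $|S|$, and it vanishes at $v=0$ if $S\neq\emptyset$. Also $|m_S|\le1$ for $|v|\le\frac12$. The bound follows, since $|\gamma_\iota|\ge64^{-B}$ and the multilinear coefficients of $g$ are at most $2^B\max|g|$ in absolute value.

(2) Let $\mathbb E_{i,l}(g)$ be the mean of $g$ after flipping $i$ random zeros and $l$ random ones of $\eta^0$. Consider a multilinear monomial involving $\alpha$ of the zeros and $\beta$ of the ones. In falling factorial notation, its mean is
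$$
\frac{(i)_\alpha}{(12e-p)_\alpha}\cdot\frac{(p-l)_\beta}{(p)_\beta}.
$$
Thus $\mathbb E_{i,l}(g)$ extends to a polynomial in $(i,l)$ of degree at most $\deg g$. Put $\mathcal F_v=\mathbb E_{v,0}$.

Lagrange extrapolation writes $\mathcal F_v$ as a combination of $\mathbb E_{v+l,l}$, $l=2e,\dots,3e$, with coefficients at most $(3e)^e$ in absolute value. For an integer $|v|\le2e$, these are probability measures on the points with $p+v$ ones. ∎

*Proof of Theorem 6(2).* Write points as $(\zeta,\omega,\eta)$, where $\eta$ denotes the unrestricted bits and $\omega$ the blocks. Let $\xi^0=(\zeta^0,\omega^0,\eta^0)$ and $\|q\|_l=\max_{\Omega_l}|q|$. We eliminate $\eta$, $\omega$ and $\zeta$ in turn.

*Step 1.* Let $a$ be a new variable. Apply the shift of Lemma 7(1) to $q$ in the variables $\eta$, with
$$
v=a-T^j+r(\xi^0)-r(\zeta,\omega,\eta^0).
$$
This is allowed because $E+e\le B/2$. The result is
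$$
Q_1(a,\zeta,\omega)=\sum_i\bigl(a-T^j+r(\xi^0)\bigr)^i\,\mathcal F_v(q_i).
$$
It has degree at most $E+e$ in $a$, but only degree at most $e$ in $(\zeta,\omega)$. Also $Q_1(T^j,\zeta^0,\omega^0)=q(\xi^0)$. If $a=T^l$ and $(\zeta,\omega)$ comes from $\Omega_l$, then $|v|\le\frac12$, so $|Q_1|\lesssim\|q\|_l$.

*Step 2.* In the block of each defect $f$, apply the shift of Lemma 7(2) at the corresponding part of $\omega^0$, with $v=(f(\zeta)-f(\zeta^0))/\varepsilon$. These values are affine in $\zeta$. We obtain a polynomial $Q_2(a,\zeta)$ with the same degree bounds and with $Q_2(T^j,\zeta^0)=q(\xi^0)$.

For $\zeta\in Z_l$, the product of the signed measures is supported on blocks with the numbers of ones prescribed in $\Omega_l$. There are $V^{O(1)}$ blocks, so $|Q_2(T^l,\zeta)|\lesssim\|q\|_l$ on $Z_l$.

*Step 3.* Put $P(a)=Q_2(a,\zeta^0)$. It remains to prove that every polynomial $Q(\zeta)$ of degree at most $e$ satisfies
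$$
|Q(\zeta^0)|\lesssim\varepsilon^{-e}\max_{Z_l}|Q|.
$$
By (3), we may delete from $Q$ all monomials divisible by some $S_{\alpha\beta}U_{\alpha\beta}$.

Let $\zeta^\mu$ be a remaining monomial. It involves at most $2e$ row and column indices, so there is an index $c$ different from all of them. Then $\zeta^{l,c}+\varepsilon\nu\in Z_l$ for all integer vectors $0\le\nu\le\mu$.

The divided difference of $Q$ of order $\mu$ on this grid has absolute value at most $(2/\varepsilon)^e\max_{Z_l}|Q|$. It equals the coefficient of $\zeta^\mu$ plus a combination, with weights in $[0,3^e]$, of coefficients of higher degree. The number of monomials is $\lesssim1$. Downward induction through the $e+1$ degrees therefore shows that every coefficient is $\lesssim\varepsilon^{-e}\max_{Z_l}|Q|$ in absolute value. The claim follows because the coordinates of $\zeta^0$ lie in $[0,2]$. ∎

## 5. Biobjective programs that attain the bound

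Put $t=r^D$. Call a function on $\Omega$ *plain* if it is a positive multiple of $r^i$ times a tame function, with $0\le i\le2D$. Multiplying the identity of Theorem 6(1) by $\bigl(\sum_{i<D}r^i(r')^{D-1-i}\bigr)^2$ gives
$$
(t-t')^2=\sum_\mu g_\mu h_\mu',\tag{7}
$$
with $V^{O(1)}$ terms and all $g_\mu,h_\mu$ plain. Setting $\xi=\xi'$ shows that $g_\mu h_\mu=0$ on $\Omega$.

Following Yannakakis [16], we turn this factorization into linear constraints. From among the functions $1,t,t^2,h_\mu$ on $\Omega$, choose a basis $\chi_1,\chi_2,\dots$ of their span. Define linear forms $a_i$ in new variables $y=(y_0,y_1,y_2)$ and $\sigma=(\sigma_\mu)$ by
$$
y_2-2y_1t+y_0t^2-\sum_\mu\sigma_\mu h_\mu=\sum_ia_i(y,\sigma)\,\chi_i\quad\text{on }\Omega.\tag{8}
$$

Next we add $V$ points whose convex hull dominates everything these variables can produce. For $0\le i\le2V$ put
$$
W=D-64V^2,\qquad \tau_i=iW-\tfrac12,\qquad \theta_i=T^{D\tau_i}.
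$$
Let $\ell$ be the continuous function on $[\theta_0,\theta_{2V}]$ that has $\ell(\theta_0)=0$ and slope $-\theta_{2v-1}$ on $[\theta_{2v-2},\theta_{2v}]$, for $v=1,\dots,V$. It is concave and nonpositive. Denote its affine pieces by $\ell_1,\dots,\ell_V$.

The program has variables $x=(y,\sigma,\pi_1,\dots,\pi_V)\ge0$ and constraints
$$
a_i(y,\sigma)\ge0\ \text{ for all } i,\qquad 1-y_0-\sum_v\pi_v\ge0,\tag{9}
$$
$$
y_2-2\theta_{2v}y_1-\ell(\theta_{2v})y_0\ge0\qquad(0\le v\le V),\tag{10}
$$
$$
\Xi y_0-y_1-y_2-\sum_\mu\sigma_\mu\ge0,\tag{11}
$$
where $\Xi=2\max_\Omega(t+t^2+\sum_\mu g_\mu)$. Its two objectives are $c_{\theta_0}$ and $c_{\theta_{2V}}$, where
$$
c_\theta(x)=y_2-2\theta y_1+\sum_v(\ell_v(\theta)-1)\pi_v .
$$
The feasible region is a nonempty polytope. The data have bit size $V^{O(1)}$; for the forms $a_i$ this follows from Cramer's rule.

**Lemma 8.** *The Pareto-optimal set and $X_w$ both equal the path through the $V$ unit vectors of the coordinates $\pi_1,\dots,\pi_V$. The upper image has $V$ vertices.*

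*Proof.* The weighted objectives are the $c_\theta$ with $\theta\in[\theta_0,\theta_{2V}]$. Interpolating between consecutive constraints (10) gives $y_2-2\theta y_1\ge\ell(\theta)y_0$. Hence
$$
c_\theta(x)-(\ell(\theta)-1)\ \ge\ y_0+\sum_v\pi_v\bigl(\ell_v(\theta)-\ell(\theta)\bigr)+\Bigl(1-y_0-\sum_v\pi_v\Bigr)\bigl(1-\ell(\theta)\bigr).
$$
All terms on the right are nonnegative. By (11), $y_0=0$ forces $y=0$ and $\sigma=0$. So the minimizers of $c_\theta$ are exactly the convex combinations of the unit vectors with $\ell_v(\theta)=\ell(\theta)$. Each vertex and each edge of the path is the set of minimizers for some interior $\theta$. ∎

We now assign values of $(x,u,\lambda)$ to each point of $\Omega$. Set
$$
y=(1,t,t^2),\qquad \sigma_\mu=g_\mu,\qquad \pi=0,\qquad \lambda=\frac{(\theta_{2V}-t,\ t-\theta_0)}{\theta_{2V}-\theta_0}.
$$
The constraints (9) receive the multipliers $\chi_i$ and $t^2$, respectively. The constraints (10) and (11) receive zero.

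The weighted objective is then $c_t$. By (8), the reduced costs $C^\top\lambda-A^\top u$ are $0$ for $y$, $h_\mu$ for $\sigma_\mu$, and $t^2+\ell_v(t)-1$ for $\pi_v$. By (7) and (8), all constraints in (9) are tight. Since $g_\mu h_\mu=0$, *every equation of (Sys) holds at every point of $\Omega$*. The next lemma describes the inequalities.

**Lemma 9.** *Let $g\ge0$ be an inequality of (Sys) whose left side is not identically zero on $\Omega$. Then there are a tame function $\hat g$ and a convex piecewise linear function $\varphi_g$, with integer slopes in $[0,2D]$ and no breakpoint at an integer, such that*
$$
|g|\asymp\hat g\,T^{\varphi_g(l)}\quad\text{on }\Omega_l .
$$
*If $g$ is negative somewhere on $\Omega_j$, then one of the following holds, up to an additive constant in $\varphi_g$:*

(i) *$\varphi_g(l)=D\max(l,\tau_{i-1})+D\max(l,\tau_i)$ and $\tau_{i-1}<j<\tau_i$, for some $i$;*

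(ii) *$\varphi_g(l)=D\max(l,\tau_{2V})$ and $j>\tau_{2V}$.*

*Proof.* On $\Omega_l$ we have $r^i\asymp T^{il}$ for $i\le 2D$. This settles the plain functions, with $\varphi_g$ affine. The slack of (11) lies in $[\Xi/2,\Xi]$. The functions $t-\theta_0$ and $t^2-2\theta_0t$ are positive and are $\asymp t$ and $\asymp t^2$, respectively.

Since each $\tau_i$ is a half-integer, $t$ and $\theta_i$ always differ by a factor of at least $(\sqrt T/2)^D$. So $\lambda_1$ falls under (ii).

There remain the reduced costs of the $\pi_v$ and the slacks of (10) for $v\ge1$. For large $T$, the number
$$
-\ell(\theta_{2v})=\sum_{i=1}^v\theta_{2i-1}(\theta_{2i}-\theta_{2i-2})
$$
lies between $\frac12\theta_{2v-1}\theta_{2v}$ and $\theta_{2v-1}\theta_{2v}$. Moreover, $\ell_v(0)=\theta_{2v-2}\theta_{2v-1}+\ell(\theta_{2v-2})$. Hence each remaining function has the form
$$
t^2-c_1\theta_it+c_2\theta_{i-1}\theta_i,\qquad c_1\in\{1,2\},\quad c_2\in[\tfrac12,1],
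$$
with $i=2v-1$ for the reduced cost and $i=2v$ for the slack. On each level, one of the three terms dominates. It is the middle term exactly when $\tau_{i-1}<l<\tau_i$. This gives (i), with $\hat g=1$. ∎

We give the points of level $l$ the weight $T^{-l^2/2}$, a discrete version of the log-normal weight of Stieltjes [12]. Under this weight, different monomials peak on different levels and cannot cancel one another.

**Lemma 10.** *Let $P$ be a nonzero univariate polynomial and let $0\le j\le B$. There is an integer $i\in[0,\deg P]$ such that, for every integer $\alpha\ge0$ with $\alpha+2\deg P\le B$,*
$$
\max_{0\le l\le B}T^{\alpha(l-j)-l^2/2}P(T^l)^2\ \gtrsim\ T^{(\alpha+2i-j)^2/2}\;T^{-j^2/2}P(T^j)^2 .
$$

*Proof.* Write $P(a)=\sum_h P_ha^h$, and choose $i$ to maximize $|P_i|T^{ij}$. Then $|P(T^j)|\lesssim|P_i|T^{ij}$. Given $\alpha$, put $m_h=|P_h|T^{(\alpha+2h)^2/4}$, so that
$$
T^{\alpha l/2-l^2/4}\,|P_h|T^{hl}=m_h\,T^{-(l-\alpha-2h)^2/4}.\tag{12}
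$$
Let $h^*$ maximize $m_h$, and take $l=\alpha+2h^*\le B$. The terms (12) with $h\ne h^*$ sum to at most $2m_{h^*}/(T-1)\le m_{h^*}/2$. Therefore
$$
T^{\alpha l-l^2/2}P(T^l)^2\ge m_{h^*}^2/4\ge m_i^2/4 .
$$
Now express $m_i$ by means of (12), with $h=i$ and $l=j$, and divide by $T^{\alpha j}$. ∎

*Proof of Theorem 3(b).* Let $L$ average a polynomial over the values of $(x,u,\lambda)$ assigned to the points of $\Omega$, with weights proportional to $T^{-l^2/2}$ on $\Omega_l$. Then $L(1)=L(y_0)=1$, and $L$ satisfies the equations in Definition 1. We check positivity and then adjust the instance.

*Positivity.* Let $g_1,\dots,g_\rho$ now denote inequalities of (Sys), none identically zero on $\Omega$, and let $2\deg q+\rho\le V$. Define
$$
\Sigma=T^{-l^2/2}\,q^2g_1\cdots g_\rho\quad\text{on }\Omega_l .
$$
We claim that
$$
\Sigma(\xi^0)<0\quad\Longrightarrow\quad\max_\Omega|\Sigma|\gtrsim T\,|\Sigma(\xi^0)|.\tag{13}
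$$
Since $|\Omega|\lesssim1$, for large $T$ this implies that the maximum of $|\Sigma|$ is attained at a positive value that outweighs all the negative values together. Hence $L(q^2g_1\cdots g_\rho)\ge0$.

To prove (13), put $\tilde q=q\,\hat g_1\cdots\hat g_\rho$ and $\Phi=\sum_h\varphi_{g_h}$. A tame function satisfies $\hat g^2/3\le\hat g\le2\hat g^2/\varepsilon$. So on $\Omega_l$,
$$
T^{\Phi(l)-l^2/2}\,\tilde q^2\ \lesssim\ |\Sigma|\ \lesssim\ \varepsilon^{-V}\,T^{\Phi(l)-l^2/2}\,\tilde q^2.\tag{14}
$$
Every coordinate of $(x,u,\lambda)$ is a linear combination of plain functions. Thus $\tilde q$ has the form required in Theorem 6(2), with $E=2D\deg q\le DV$ and with coefficients of degree at most $2\deg q+2\rho\le e$.

Let $\xi^0\in\Omega_j$ with $\Sigma(\xi^0)<0$, say $g_1(\xi^0)<0$. Take $P$ from Theorem 6(2), applied to $\tilde q$ and $\xi^0$, and take $i$ from Lemma 10. Let $\alpha_0$ be the slope of $\Phi-\varphi_{g_1}$ at $j$, and put $p=\alpha_0+2i$. Then
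$$
p\le\alpha_0+2\deg P\le2D(\rho-1)+4D\deg q+2e\le B-2D.\tag{15}
$$

Choose an affine piece of $\varphi_{g_1}$. Let $\alpha_1$ be its slope, and let $\Lambda\ge0$ be the amount by which it lies below $\varphi_{g_1}$ at $j$. By convexity,
$$
\Phi(l)\ge\Phi(j)-\Lambda+(\alpha_0+\alpha_1)(l-j).
$$
By (15), Lemma 10 applies with $\alpha=\alpha_0+\alpha_1$. Combining it with (14) and with $\max_{\Omega_l}\tilde q^2\gtrsim\varepsilon^{2e}P(T^l)^2$ gives
$$
\max_\Omega|\Sigma|\ \gtrsim\ \varepsilon^{2e+V}\,T^{G}\,|\Sigma(\xi^0)|,\qquad G=\tfrac12(p+\alpha_1-j)^2-\Lambda .
$$
Since $2B+1\le6DV$, we have $\varepsilon^{2e+V}=T^{-5V(2B+1)}\ge T^{-30DV^2}$. It therefore suffices to find a piece with $G\ge32DV^2$.

In case (i) of Lemma 9, consider the pieces of slopes $0$ and $2D$. Their values of $\Lambda$ add up to $DW$, so their values of $G$ add up to at least $D^2-DW=64DV^2$. One of the two will do.

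In case (ii), take the piece of slope $0$. Using $\frac12a^2\ge Da-\frac12D^2$, then (15) and $\tau_{2V}=2DV-D-\frac12$, we get
$$
\begin{aligned}
G&=\tfrac12(j-p)^2-D(j-\tau_{2V})\ \ge\ D\bigl(\tau_{2V}-p-\tfrac D2\bigr)\\
&\ge D\bigl(\tfrac D2-4V-\tfrac12\bigr)\ \ge\ 32DV^2 .
\end{aligned}
$$
This proves (13), and so $L\in R_V$.

*Small data.* Clear denominators in the rows of $(A,b)$ and, by a common factor, in $C$. This only rescales $u$ and the slacks. Add a variable $x_0$ and, for $0\le j\le n$, doubling chains of polynomial length:
$$
x_0=1,\qquad x_{j,0}=x_j,\qquad \bar x_{j,h}=x_{j,h},\qquad x_{j,h+1}=x_{j,h}+\bar x_{j,h}.
$$
Write each equation as two inequalities, and rewrite the old rows and objectives using the binary expansions of their coefficients. The new program has data in $\{0,\pm1\}$ and size $V^{O(1)}$, and it is affinely isomorphic to the old one.

Each rewritten row or objective differs from the original by a linear combination of the new equations. We can therefore give these equations multipliers, linear in $(u,\lambda)$, that preserve the old reduced costs and make the new ones zero. Split each multiplier as a difference of two forms with nonnegative coefficients, one for each of the two inequalities.

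Under this affine substitution, every inequality of the new system (Sys) becomes a nonnegative combination of $1$ and old inequalities. Every equation becomes an old equation or vanishes identically. So $L$ induces an element of the new $R_V$, and $L(y_0)=1$ still holds.

*More objectives.* For $k>2$, add $k-2$ objectives equal to $y_0$, and give them weight zero in the assignment. The Pareto-optimal set does not change, and $y_0$ still vanishes on $X_w$. The upper image becomes its product with $\mathbb R_+^{k-2}$, so $F=V+k-1$.

Thus $d^*>V$, and part (a) gives $d^*=V+1$. ∎

**Corollary 11.** *For biobjective programs with $V\ge2$ extreme nondominated points, the least order that is always exact is $\lfloor V/2\rfloor+1$. There are instances whose unary encoding, together with the list of their Pareto-optimal extreme points, has length $V^{O(1)}$, and whose exact relaxations all have moment matrices with at least $2^{V/2}$ rows.*

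*Proof.* By Theorem 3, order $N$ is always exact if and only if $2N\ge V+1$. The instances of part (b) have $V$ Pareto-optimal extreme points, each of polynomial bit size. They have at least $V$ variables, so the moment matrix has at least $\binom{V+N}{N}\ge2^{V/2}$ rows. ∎

The lower bound does not depend on the finer points of Definition 2. Since $y_0=1$ on all of $\Omega$, the functional $L$ also belongs to $R_V(\{y_0\ge1\})$, although no weakly Pareto-optimal point satisfies $y_0\ge1$. Moreover, $L(y_0^2)=1$. So $y_0$ is not in the kernel of a moment matrix of maximum rank, and an extraction procedure based on that kernel misses the linear equation $y_0=0$.

## 6. Conclusions

The worst-case degree of the moment approach to the complementarity system of a MOLP is exactly $F-k+2$. With two objectives, each additional extreme point can cost one more degree, whereas it costs a classical method only a bounded number of additional linear programs. The large relaxations in [2] are therefore not due only to the grid, to large coefficients, or to a large output.

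The result concerns the hierarchy truncated by total degree. It is not a size bound for arbitrary semidefinite formulations. The upper bound uses products of constraints, and it does not assert that the relaxation projects onto the convex hull of $X_w$. Finally, the Pareto-optimal vertices of our instances are highly degenerate, and we do not know whether nondegeneracy permits a lower degree.
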